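# At Most $n$ Lyapunov Certificates Join a Stabilizing Warm Start to the Optimal Linear Gain: Sharp Counts, Nonlinear Extensions, and the Logarithmic Price of Attack Attenuation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online learning can be made safe by confining the critic to a convex region on which one Lyapunov function certifies stability. Such a region need not contain both the warm start and the optimal critic, so the certificate has to be renewed. This paper determines how often. For a controllable linear model with $n$ states and $m$ independent inputs, any two stabilizing gains are joined by at most $n$ quadratically certified regions, and the worst-case number lies between $n/m$ and $3n/m+4$. For one input, the exact number for every pair is $\lfloor 2\Phi/\pi\rfloor+1$, where $\Phi$ is the largest phase difference between the closed-loop characteristic polynomials. The bound $n$ is attained by every single-input model and by generic two-input models. It carries over locally to saturated critic policies of nonlinear plants with controllable linearization. For unconstrained strict-feedback plants with $\nu$ blocks, $2\nu$ global certificates suffice if both end policies have Lyapunov functions with positive definite Hessian. In contrast, if every quadratic certificate of the linear model must also guarantee a fixed attenuation level against matched attacks, the number grows logarithmically with the initial gain.

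**Index Terms**—Admissible warm start, common Lyapunov function, false-data-injection attacks, reinforcement learning, strict positive realness.

## I. Introduction

A learning controller acts on the plant while its weights are still changing. Stability of the initial and final policies says nothing about the policies in between, and slow-variation arguments do not apply to fixed-time update laws. A common Lyapunov function resolves both difficulties, since it certifies a convex region in which the weights may move at any speed.

Vu and Doan [1] construct such a region around a Koopman–Riccati warm start. They suggest projecting the fixed-time critic update onto it, and they leave the analysis of projected learning and of initialization-dependent recovery open. Related designs use a Koopman-MPC initialization [2] or projection onto a parameter box with a common local Lyapunov function [3]. Projection cannot reach an ideal weight outside the region, so several overlapping regions may be needed. If each new certificate takes a fixed amount of time, then a learning time independent of the warm start requires a number of regions independent of the warm start.

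Policy iteration produces overlapping regions, because each value function certifies both the current policy and its successor [4]–[6]. Its iteration count is not uniform. For $\dot x=u$ with cost $x^2+u^2$, the update $k\mapsto(k+1/k)/2$ needs about $\log_2k$ steps to remove a large initial gain. The set of stabilizing gains is known to be contractible [7], and stability-preserving interpolations are available [8], but these results do not bound the number of certificates. Arbitrary switching can be made stable by adding controller states [9], which leaves the static critic architecture.

The closest results concern one input. Two gains share a quadratic certificate exactly when the ratio of their characteristic polynomials is strictly positive real (see [10]). The robust positive-real synthesis problem studied in [11] was solved for polynomial segments, without an increase in degree, in [12]. In the present terms, these results decide when one or two regions suffice. To the author's knowledge, the general count has not been determined.

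The contributions are as follows. First, the count is computed exactly for every pair of stabilizing gains of a controllable single-input model. Second, for $m$ inputs the worst case is shown to be at most $n$ and of order $n/m$, and it equals $n$ for generic two-input models. Third, the upper bound is transferred locally to saturated nonlinear plants, and a global bound is proved for unconstrained strict-feedback plants under a convexity hypothesis. Fourth, for linear models, preserving a prescribed attack-attenuation level is shown to cost logarithmically many regions. These results describe what a certified learning scheme can achieve. They do not address estimation of the ideal weight from data.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

**Notation:** The symbols $\prec$ and $\preceq$ denote the order on symmetric matrices. Positive constants $c,C$ may change from line to line. Let $\mathcal H_n$ be the set of real monic Hurwitz polynomials of degree $n$. For $p\in\mathcal H_n$, let $\theta_p(\omega)$ be the continuous argument of $p(i\omega)$ with $\theta_p(0)=0$. It is odd and increases to $n\pi/2$. Define the metric

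$$\Phi(p,q)=\max_{\omega\in[0,\infty]}|\theta_p(\omega)-\theta_q(\omega)|<\frac{n\pi}{2}.\tag{1}$$

For $p=(s+1)^n$ and $q=(s+\rho)^n$, evaluation at $\omega=\sqrt\rho$ shows that $\Phi(p,q)\to n\pi/2$ as $\rho\to\infty$.

Pole placement, the Brunovsky form, and the following published results will be used.

**Theorem 1 (Projection and KYP lemmas [13], [14]).**

(a) Let $z_0,z_1$ be linear maps from a finite-dimensional real space into $\mathbb R^m$. If a quadratic form $\Psi$ is negative definite on $\ker z_0$ and on $\ker z_1$, then $\Psi-2z_0^\top Mz_1$ is negative definite for some real matrix $M$.

(b) Let $H$ be Hurwitz, and let $\operatorname{Re}[1+k(i\omega I-H)^{-1}b]>0$ for all real $\omega$. Then there is a symmetric $P$ for which $2x^\top P(Hx+bz)-2z(z+kx)$ is negative definite in $(x,z)$.

### B. Problem Formulation

Consider the plant and saturated critic policy of [1],

$$\dot x=f(x)+g(x)(u+a)+d,\qquad \hat u(x;W)=-\lambda\tanh\Big(\frac{1}{2\lambda}R^{-1}g^\top\nabla\phi^\top W\Big).\tag{2}$$

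Here $a$ is a false-data-injection (FDI) signal, $d$ is a disturbance, $f,g\in C^1$, $f(0)=0$, and $R\succ0$. Certificates are first counted for a model $\dot x=Ax+Bu$ with $u=-Kx$. This model may be the linearization of (2) or a lifted model.

**Assumption 1.** The pair $(A,B)$ is controllable, and $B\in\mathbb R^{n\times m}$ has rank $m$.

The controllability indices are $\nu_1\ge\dots\ge\nu_m$, with sum $n$. Set $\nu_2=0$ if $m=1$. For generic pairs the indices differ by at most one. A gain is *critic-induced* if $K=R^{-1}B^\top H$ for some symmetric $H$. For $m=1$, every gain is critic-induced.

**Definition 1 (Certified chain).** A matrix $P\succ0$ *certifies* $K$ if

$$(A-BK)^\top P+P(A-BK)\prec0.$$

The gains certified by $P$ form an open convex *region*. A *chain of length* $k\ge1$ is a sequence $K_0,\dots,K_k$ in which each consecutive pair has a common certificate. For stabilizing gains $K_a,K_b$, let $N(K_a,K_b)$ be the least length of a chain joining them, and let $\bar N$ be its supremum over all pairs. Define $N^\circ\le N$ in the same way, requiring only that the segment between consecutive gains consist of stabilizing gains.

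Thus $N^\circ$ counts arbitrary convex admissible regions, however they are certified. The gain $K_a$ represents the warm start and $K_b$ the target.

## III. Exact Count for a Single Input

### A. Phase Change Within One Region

The following criterion is classical for $m=1$.

**Lemma 1 (Phase bound).** Let $K_0,K_1$ be stabilizing, with closed-loop characteristic polynomials $p_0,p_1$. If they share a certificate, then $\Phi(p_0,p_1)<m\pi/2$. For $m=1$ the converse holds.

*Proof.* Let $P$ be a common certificate. Apply Theorem 1(a) to $\Psi=2x^\top P(Ax+Bu)$ and $z_j=u+K_jx$. The Hermitian extension of $\Psi$ vanishes when $Ax+Bu=i\omega x$. For such pairs $z_1=G(i\omega)z_0$, where $z_0$ is arbitrary and

$$G(s)=I+(K_1-K_0)(sI-A+BK_0)^{-1}B,\qquad \det G=p_1/p_0 .$$

Hence $MG(i\omega)$ has positive definite Hermitian part, and its eigenvalues lie in the open right half-plane. The sum of their principal arguments is continuous in $\omega$ and vanishes at $\omega=0$. It therefore equals $\theta_{p_1}-\theta_{p_0}$, and its modulus is less than $m\pi/2$.

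Conversely, let $m=1$ and $\Phi<\pi/2$. Theorem 1(b) gives a symmetric $P$ for which $\Psi-2z_0z_1$ is negative definite. Setting $z_j=0$ gives both Lyapunov inequalities, and $P\succ0$ because $A-BK_0$ is Hurwitz. ∎

### B. Splitting a Phase Difference

The main step is to remove $\pi/2$ of phase difference at all frequencies simultaneously, without raising the degree. The case $k=1$ below is the theorem of [12], which the proof does not use.

**Lemma 2 (Phase splitting).** Let $k\ge1$ be an integer, and let $p,q\in\mathcal H_n$ satisfy $\Phi(p,q)<(k+1)\pi/2$. Then some $r\in\mathcal H_n$ satisfies $\Phi(p,r)<\pi/2$ and $\Phi(r,q)<k\pi/2$.

*Proof.* Put $\delta=\theta_q-\theta_p$ and

$$L=\max\{-\pi/2,\ \delta-k\pi/2\},\qquad U=\min\{\pi/2,\ \delta+k\pi/2\}.$$

By hypothesis, $0<U-L\le\pi$ on $[0,\infty]$. For a real polynomial $r$ of degree at most $n$, write $h=r/p$ and define the linear functionals

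$$\ell^-_\omega(r)=\operatorname{Im}\big(e^{-iL(\omega)}h(i\omega)\big),\qquad \ell^+_\omega(r)=-\operatorname{Im}\big(e^{-iU(\omega)}h(i\omega)\big).$$

They depend continuously on $\omega\in[0,\infty]$. Call $r$ *strictly feasible* if all these values are positive, which means $L<\arg h(i\omega)<U$. Call $r\neq0$ *weakly feasible* if they are all nonnegative.

If $r$ is strictly feasible, the minimum principle gives $\operatorname{Re}h>0$ on the closed right half-plane, including infinity. A positive multiple of $r$ then lies in $\mathcal H_n$ and has the required phases. Steps 1–3 show that weak feasibility of some $r$ implies strict feasibility of a nearby polynomial.

*Step 1: Zeros of $h$.* Let $r$ be weakly feasible. Then $\operatorname{Re}h>0$ on the open right half-plane. Hence $r=wr_0$, where $r_0\in\mathcal H_{n_0}$ with $0\le n_0\le n$, and the real polynomial $w$ has only imaginary zeros. In particular, $w$ is even or odd.

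A zero $i\omega_0$ of $h$ with $0<\omega_0<\infty$ is simple, since otherwise $\operatorname{Re}h$ would be negative at nearby points of the right half-plane. Thus $h(i\omega)$ reverses direction at $\omega_0$, which forces $L=-\pi/2$ and $U=\pi/2$ there. These values also hold at $\omega=0$ and $\omega=\infty$, where $\delta=0$. Consequently,

$$\ell^\pm_\omega(p)=1\quad\text{whenever }h(i\omega)=0,\ \omega\in[0,\infty].\tag{3}$$

*Step 2: Contacts.* Call $\omega$ a *contact* if $h(i\omega)\ne0$ and $\psi=\arg h(i\omega)$ equals $L$ or $U$. Contacts lie in $(0,\infty)$, since $h$ is real at the endpoints. We show that there are at most $n_0$ of them.

At a contact, either $\psi$ has the local extreme value $\pm\pi/2$, or $\psi-\delta$ has the local extreme value $\pm k\pi/2$. Put $b=p$ in the first case and $b=q$ in the second, and let $\chi=\theta_{r_0}-\theta_b$. Away from the zeros of $w$, the argument of $w(i\omega)$ is locally constant and fixed modulo $\pi$. Hence $\chi$ has a local extremum with value in $\vartheta+\pi\mathbb Z$, where $\vartheta\in\{0,\pi/2\}$ is the same for all contacts of the given type. Since $\chi$ is odd, the same holds at $-\omega$.

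Both points are therefore zeros of even multiplicity of the real polynomial

$$T(\omega)=\operatorname{Im}\big(e^{-i\vartheta}r_0(i\omega)\overline{b(i\omega)}\big)=|r_0(i\omega)|\,|b(i\omega)|\sin(\chi-\vartheta).$$

If $T\equiv0$, then $\chi\equiv0$, so $r$ is a positive multiple of $b$ and there is no contact of this type. Suppose $T\not\equiv0$. As $\omega$ crosses $\mathbb R$, $\chi$ runs from $(n-n_0)\pi/2$ to $-(n-n_0)\pi/2$. There are two cases.

- If these limits are not in $\vartheta+\pi\mathbb Z$, then $\deg T\le n+n_0$ and $T$ has at least $n-n_0$ sign changes.
- If they are, then $\deg T\le n+n_0-1$ and $T$ has at least $n-n_0-1$ sign changes.

In both cases $T$ has at most $n_0$ real zeros of even multiplicity. So there are at most $n_0/2$ contacts of each type.

*Step 3: Perturbation.* The map $v_0\mapsto\operatorname{Im}\big(v_0(i\omega)\overline{r_0(i\omega)}\big)$ sends real polynomials of degree less than $n_0$ to odd polynomials of degree less than $2n_0$. It is injective, because $v_0(s)r_0(-s)=v_0(-s)r_0(s)$ forces $r_0$ to divide $v_0$. Both spaces have dimension $n_0$, so it is onto.

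By Step 2 and interpolation, $v_0$ can be chosen so that $\operatorname{Im}(v_0/r_0)(i\omega)$ is negative at contacts with $\psi=U$ and positive at contacts with $\psi=L$. Put $v=wv_0$. At a contact, every functional that vanishes on $r$ is then positive on $v$. At a zero of $h$, including infinity, $v/p$ vanishes.

By (3), for small $\eta>0$ every functional that vanishes on $r$ is positive on $v+\eta p$. Compactness of $[0,\infty]$ now shows that $r+\varepsilon(v+\eta p)$ is strictly feasible for small $\varepsilon>0$.

*Step 4: Continuation.* For $t\ge0$, put $p_t(s)=p(s+t)$ and $q_t(s)=q(s+t)$. The function $\arg(q/p)$ is harmonic in the right half-plane and vanishes at infinity. Therefore $\Phi(p_t,q_t)\le\Phi(p,q)$, and $\Phi(p_t,q_t)\to0$ as $t\to\infty$.

Let $J$ be the set of $t\geq 0$ for which the pair $(p_t,q_t)$ has a strictly feasible polynomial. It is open, and it contains all large $t$, with $r=p_t$. It is also closed: strictly feasible polynomials of unit coefficient norm have a weakly feasible limit point, to which Steps 1–3 apply. Hence $0\in J$. ∎

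**Theorem 2 (Exact count).** Let Assumption 1 hold with $m=1$. Let $K_a,K_b$ be stabilizing, with closed-loop characteristic polynomials $p_a,p_b$. Then

$$N(K_a,K_b)=\Big\lfloor\frac{2\Phi(p_a,p_b)}{\pi}\Big\rfloor+1,\qquad N^\circ(K_a,K_b)=\Big\lfloor\frac{\Phi(p_a,p_b)}{\pi}\Big\rfloor+1 .\tag{4}$$

In particular, $\bar N=n$.

*Proof.* Stabilizing gains correspond affinely and bijectively to $\mathcal H_n$. By Lemma 1 and the triangle inequality, $N\le k$ implies $\Phi<k\pi/2$. The converse follows from Lemmas 1 and 2 by induction on $k$.

A segment with endpoints in $\mathcal H_n$ stays in $\mathcal H_n$ exactly when none of its members has an imaginary zero. This is equivalent to $\Phi<\pi$ for its endpoints. Thus $N^\circ\le j$ implies $\Phi(p_a,p_b)<j\pi$. Conversely, if this inequality holds, take every second gain of a certified chain of length $2j$. The value of $\bar N$ follows from (1) and the example after it. ∎

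**Remark 1 (One region is not enough).** The worst case occurs with an optimal target. For large $\rho$, the expression $(\omega^2+\rho^2)^n-|\det(i\omega I-A)|^2$ is a polynomial in $\omega^2$ with $n$ positive coefficients. Use them as diagonal state weights in companion coordinates, with $R=1$. The return-difference identity [15] shows that $(s+\rho)^n$ is then the optimal closed-loop polynomial. For $n\ge3$ and large $\rho$, no convex set of stabilizing gains contains both this optimum and the warm start $(s+1)^n$.

## IV. Counts for Several Inputs

### A. Upper Bounds

Choose coordinates $x=(x_1,x_2)$ in which $B=\operatorname{col}(0,I_m)$, so that $\dot x_1=A_{11}x_1+A_{12}x_2$. The *reduced pair* $(A_{11},A_{12})$ is controllable, with indices $\nu_i-1$ and zeros omitted. Its gains are written $x_2=Fx_1$. Its counts depend on $A_{12}$ only through its range, so redundant columns play no role.

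The next lemma combines the high-gain idea of backstepping [16] with the projection lemma.

**Lemma 3 (Lifting a chain).** Let $K_a,K_b$ be stabilizing. There are stabilizing reduced gains $F_a,F_b$ such that every reduced chain of length $k$ between them gives a chain of length $k+2$ from $K_a$ to $K_b$. If $m=n$, there is a chain of length two. In both cases the intermediate gains are critic-induced.

*Proof.* For a reduced gain $F$, put $K(F)=\rho[-F\ \ I_m]$. Since $K(F)B=\rho I_m$, this gain is induced by $H=K(F)^\top RK(F)/\rho$.

Let $P$ certify $K_a$, and put $F_a=-P_{22}^{-1}P_{21}$ and $z=x_2-F_ax_1$. Then $B^\top Px=P_{22}z$. On the subspace $z=0$ the input does not affect the derivative of $x^\top Px$, so $x^\top PAx$ is negative definite there. This says that the Schur complement $P_{11}-P_{12}P_{22}^{-1}P_{21}$ certifies $F_a$. It also implies that

$$2x^\top PAx-2\rho z^\top P_{22}z$$

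is negative definite for all large $\rho$. Thus $P$ certifies $K(F_a)$ as well. Define $F_b$ in the same way. If $m=n$, both lifted gains equal $\rho I$, and the proof is complete.

Now let $\bar P$ certify consecutive reduced gains $F_0,F_1$. Put $z_j=x_2-F_jx_1$ and $\Psi=2x_1^\top\bar P(A_{11}x_1+A_{12}x_2)$. By Theorem 1(a), $\Psi-2z_0^\top Mz_1$ is negative definite for some $M$. Setting $x_1=0$ gives $M+M^\top\succ0$. Hence $z_0^\top Mz_1\ge c\|x_2\|^2-C\|x_1\|^2$, and

$$V=x_1^\top\bar Px_1+\frac2\rho z_0^\top Mz_1$$

is positive definite for large $\rho$. Under $u=-\rho z_j$, both $\dot z_0$ and $\dot z_1$ equal $-\rho z_j+O(\|x\|)$, with remainders independent of $\rho$. Therefore

$$\dot V=\Psi-2z_0^\top Mz_1-2z_j^\top Mz_j+O(\|x\|^2/\rho),\qquad j=0,1 .$$

For large $\rho$, $V$ certifies both $K(F_0)$ and $K(F_1)$. One value of $\rho$ serves the whole finite chain. ∎

**Theorem 3 (Initialization-independent count).** Under Assumption 1, any two stabilizing gains are joined by a chain of length at most $\nu_1+\nu_2\le n$ whose intermediate gains are critic-induced. If $m\ge2$ and arbitrary intermediate gains are allowed, then also

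$$\bar N\le2\lceil n/m'\rceil+2\le3n/m+4,\qquad m'=2\lfloor m/2\rfloor .\tag{5}$$

*Proof.* The first claim follows by induction on $n$. For $m=1$ it is Theorem 2, and for $m=n\ge2$ it is Lemma 3. Otherwise, the two largest reduced indices sum to $\nu_1+\nu_2-2$, and Lemma 3 completes the induction.

For (5), eigenvectors are exchanged in batches, as in eigenstructure and Schur assignment [17], [18]. At the cost of one region at each end, $K_a$ and $K_b$ may be perturbed slightly. Arrange that their closed-loop spectra are simple, disjoint, and disjoint from the spectrum of $A$. This holds generically by pole placement.

Each gain is described by a list of pairs $(s_i,v_i)$, with eigenvectors $x_i=(s_iI-A)^{-1}Bv_i$ and $Kx_i=-v_i$. Conversely, a conjugation-invariant list with $\operatorname{Re}s_i<0$ defines a real stabilizing gain whenever the $x_i$ form a basis.

Order both lists with conjugate pairs first. Cut them into batches of size $m'$, the last possibly smaller. Each batch is conjugation-invariant. Replace the batches of $K_a$ by those of $K_b$ one at a time. Two rank conditions are needed:

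1. The vectors of each mixed list form a basis.
2. The real subspace $S$ determined by the vectors shared by consecutive lists satisfies $S+\operatorname{im}B=\mathbb R^n$.

For fixed $s_i$, each instance of these conditions holds for some complex choice of the $v_i$. For the first, use complex pole placement. For the second, assign $n-m$ of the shared $s_i$ to the reduced pair by a complex gain $F$. If $y_i$ are the resulting eigenvectors, then $x_i=(y_i,Fy_i)$ satisfies $(s_iI-A)x_i\in\operatorname{im}B$, and these vectors span a complement of $\operatorname{im}B$.

Each condition therefore holds off the zero set of a nonzero polynomial in the $v_i$. The conjugation-invariant choices are a real form of the complex parameter space. So an arbitrarily small conjugation-invariant perturbation satisfies all the conditions.

Consecutive gains agree on $S$, which is invariant for both closed loops. By condition 2, some third gain agrees with them on $S$ and induces $-I$ on $\mathbb R^n/S$. Every positive definite matrix is a certificate for $-I$. Two block triangular matrices share a certificate if their corresponding diagonal blocks do, as is seen by scaling one block of a block diagonal certificate. Each batch thus costs two regions, which proves (5). ∎

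### B. Lower Bounds

**Theorem 4 (Sharpness).** Under Assumption 1, $\bar N\ge\lceil n/m\rceil$. If $m=2$ and $\nu_1-\nu_2\le1$, then some pair of stabilizing gains satisfies $N^\circ=N=n$.

*Proof.* By pole placement, choose two gains with $\Phi>(n-1)\pi/2$. Lemma 1 gives $Nm>n-1$, which is the first claim.

Let $m=2$. In Brunovsky form, gains correspond affinely to the $2\times2$ polynomial matrices $D=(d_{ij})$ for which column $j$ of $D-\operatorname{diag}(s^{\nu_1},s^{\nu_2})$ has degree less than $\nu_j$. The closed-loop characteristic polynomial is $\det D$. For a stabilizing gain, neither column vanishes at a real $s\ge0$. Let $\Theta_j$ be the signed angle through which column $j$ turns as $s$ decreases from $+\infty$ to $0$.

If the segment between two gains is stabilizing, their $j$th columns never point in opposite directions. They have the same direction at infinity. Their values of $\Theta_j$ therefore differ by less than $\pi$.

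Define real polynomials by $d_{22}-id_{12}=(s-1+i\varepsilon)^{\nu_2}$ with $\varepsilon>0$. They are coprime, and

$$\Theta_2=\nu_2(\pi-\arctan\varepsilon).$$

By coprimeness, the equation $d_{11}d_{22}-d_{12}d_{21}=(s+1)^n$ has a solution with $\deg d_{21}<\nu_2$, and then $d_{11}$ is monic of degree $\nu_1$. This defines a stabilizing gain. If $\nu_1=\nu_2$, then $\Theta_2>(n-1)\pi/2$ for small $\varepsilon$.

If $\nu_1=\nu_2+1$, add a large positive multiple of column 2 to column 1. This preserves the degree conditions and the determinant. The angle from column 1 to column 2 stays in $(0,\pi)$, equals $\pi/2$ at infinity, and is now arbitrarily small at $s=0$. Hence $\Theta_1$ is arbitrarily close to $\Theta_2+\pi/2$, and it exceeds $(n-1)\pi/2$ for small $\varepsilon$.

Reversing the signs of $d_{12}$ and $d_{21}$ preserves $\det D$ and reverses both angles. The two gains so obtained differ by more than $(n-1)\pi$ in one $\Theta_j$. Thus $N^\circ\ge n$, while Theorem 3 gives $N\le n$. ∎

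## V. Stability Analysis for Nonlinear Plants

### A. Saturated Critics and Fixed-Time Transfer

Put $A=Df(0)$ and $B=g(0)$. Let the basis satisfy $\phi\in C^2$ and $\nabla\phi(0)=0$, and let it contain all quadratic monomials. Then $\hat u(x;W)=-K_Wx+o(\|x\|)$, uniformly for bounded $W$, where

$$K_W=\tfrac12R^{-1}B^\top\nabla^2(W^\top\phi)(0).$$

This linear map is onto the critic-induced gains.

**Corollary 1 (Local certified transfer).** Let this basis be used in (2), let Assumption 1 hold, and let $K_{W_a}$ and $K_{W_b}$ be stabilizing. There are weights $W_0=W_a,\dots,W_k=W_b$ with $k\le\nu_1+\nu_2$, and compact convex neighborhoods $\mathcal W_j$ of the segments $[W_{j-1},W_j]$, with the following properties.

(a) If a measurable weight signal lies in $\mathcal W_1,\dots,\mathcal W_k$ on successive time intervals, then

$$\|x(t)\|\le Ce^{-ct}\|x(0)\|+C(\|a\|_\infty+\|d\|_\infty)$$

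for sufficiently small $x(0)$, $a$, and $d$. The constants and the smallness threshold depend on $W_a,W_b$, but not on the weight signal or the switching times.

(b) For $\Gamma>0$, apply the two-power law $\dot W=-\Gamma(\|e\|^{-1/2}+\|e\|^{1/2})e$, with $e=W-W_j$, successively for $j=1,\dots,k$. It generates such a signal and reaches $W_b$ before time $n\pi/\Gamma$.

*Proof.* Lift the chain of Theorem 3 to weights. The Lyapunov inequalities are strict, so the $j$th certificate $P_j$ remains valid on a compact convex neighborhood $\mathcal W_j$ of the $j$th segment. Near the origin, uniformly on $\mathcal W_j$,

$$\frac{d}{dt}x^\top P_jx\le-c\|x\|^2+C\|x\|(\|a\|+\|d\|).$$

This gives an exponential input-to-state estimate on each interval. Composing at most $n$ such estimates proves (a).

In (b), the weight moves along the segment. As in fixed-time stabilization [19], its travel time is less than $\Gamma^{-1}\int_0^\infty(s^{1/2}+s^{3/2})^{-1}ds=\pi/\Gamma$. ∎

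### B. Global Chains for Strict-Feedback Plants

Consider the plant with unconstrained input

$$\dot x_i=f_i(x_1,\dots,x_i)+g_i(x_1,\dots,x_i)x_{i+1},\qquad i=1,\dots,\nu,\quad x_{\nu+1}=u.\tag{6}$$

Here $x_i\in\mathbb R^m$, the data are smooth, $f_i(0)=0$, and each $g_i$ is everywhere invertible. Policies are smooth and vanish at the origin.

**Definition 2 (Global certificate).** A proper, locally Lipschitz function $V$ *certifies* a policy if every ball centered at the origin admits constants $c,C>0$ such that, almost everywhere on that ball,

$$c\|x\|^2\le V\le C\|x\|^2,\qquad\|\nabla V\|\le C\|x\|,\qquad\nabla V^\top\dot x\le-c\|x\|^2 .$$

The last inequality extends to Clarke's generalized gradient. Hence arbitrary time-varying convex combinations of finitely many policies certified by $V$ are globally asymptotically and locally exponentially stabilizing.

**Theorem 5 (Global count).** Suppose two policies for (6) have smooth certificates $V_a,V_b$ whose Hessians are everywhere positive definite. Then they are joined by a chain of at most $2\nu$ globally certified regions. For the integrator chain with $m=2$, this bound is attained.

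*Proof.* Write $x=(y,z)$ with $z=x_\nu$. The substitution $v=f_\nu+g_\nu u$ is an affine bijection of policies and gives

$$\dot y=F(y)+G(y)z,\qquad\dot z=v .$$

Let $\alpha_a(y)$ minimize $V_a(y,\cdot)$. It is smooth, and $\alpha_a(0)=0$. The function $V_a(y,\alpha_a(y))$ is proper, and its Hessian is a positive definite Schur complement. Since $\partial_zV_a=0$ on the graph of $\alpha_a$, this function certifies $\alpha_a$ for the $y$-system. Define $\alpha_b$ likewise.

By induction on $\nu$, there is a chain $\alpha_0=\alpha_a,\dots,\alpha_k=\alpha_b$ with $k\le2\nu-2$ and certificates $V_1,\dots,V_k$. For $\nu=1$, $y$ is absent, $k=0$, and $\alpha_0=0$. Put

$$v_j=-\rho(x)\big(z-\alpha_j(y)\big),\qquad\rho>0 .$$

For each link, a certificate $V$ and a vector $e$ will be given such that, on every ball,

$$\nabla V^\top\dot x\le-c\|y\|^2+C\|e\|\|x\|-c\rho\|e\|^2,\qquad\|x\|\le C(\|y\|+\|e\|),\tag{7}$$

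with $V$ and the constants independent of $\rho$.

For the first link, take $V=V_a$, $e=z-\alpha_a(y)$, and $v=v_0$. Convexity gives $\partial_zV_a^\top e\ge c\|e\|^2$. The term $\partial_yV_a^\top(F+Gz)$ is a product of smooth functions vanishing at the origin. It therefore differs by at most $C\|e\|\|x\|$ from its value at $(y,\alpha_a(y))$, which is at most $-c\|y\|^2$. This proves (7). The last link is identical.

For the link between $v_{j-1}$ and $v_j$, put $\alpha^\tau=(1-\tau)\alpha_{j-1}+\tau\alpha_j$ and

$$V=V_j(y)+\tfrac12\min_{0\le\tau\le1}\|z-\alpha^\tau(y)\|^2 .$$

Let $e=z-\alpha^\tau(y)$ at a minimizer $\tau$. This $V$ is proper and satisfies the first two bounds of Definition 2. Almost everywhere,

$$\nabla V^\top\dot x=\nabla V_j^\top(F+G\alpha^\tau)+\nabla V_j^\top Ge+e^\top(v-D\alpha^\tau\,\dot y).$$

The first term is at most $-c\|y\|^2$. The nearest-point property gives $e^\top(z-\alpha_i)\ge\|e\|^2$ for $i=j-1,j$. Hence (7) holds for both policies.

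On each ball, (7) gives $\nabla V^\top\dot x\le-c\|x\|^2$ once $\rho$ exceeds a constant. Choose one smooth $\rho$ that exceeds, on each shell $l-1\le\|x\|\le l$, the finitely many constants for the ball of radius $l$. This yields $k+2\le2\nu$ regions.

For sharpness, take the two linear policies of Theorem 4, which have quadratic certificates. In any nonlinear chain joining them, convex combinations of consecutive policies are locally exponentially stabilizing. Their linearizations are therefore stabilizing [20, Cor. 4.3]. Thus the chain has length at least $N^\circ=2\nu$. ∎

**Remark 2 (Role of convexity).** The Hessian hypothesis cannot simply be omitted. For $\dot x=u$ in $\mathbb R^2$, transport the field $-x$ by a diffeomorphism that twists the center of a disc, not containing the origin, through $l$ full turns and fixes the exterior. The new field has a smooth certificate. A continuous angle between the two fields differs by $2\pi l$ between the center and the exterior. One region changes this angle by less than $\pi$ at each nonzero point, so more than $l$ regions are needed.

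## VI. Counts Under a Prescribed Attack-Attenuation Level

Return to the linear model, now with $\dot x=Ax+B(u+a)$. Weight the control and the attack by the same matrix, normalized to $I$. Fix $Q\succ0$ and $\gamma>1$, and put

$$\beta=\sqrt{1-\gamma^{-2}},\qquad\kappa=\frac{1+\beta}{1-\beta}=e^{2\operatorname{arcosh}\gamma}.$$

**Definition 3 (Resilient certificate).** A matrix $P\succ0$ *resiliently certifies* $K$ if $\frac{d}{dt}x^\top Px\le-x^\top Qx-\|Kx\|^2+\gamma^2\|a\|^2$ for all $x,a$. Maximization over $a$ gives the equivalent condition

$$A^\top P+PA+Q+(K-B^\top P)^\top(K-B^\top P)-\beta^2PBB^\top P\preceq0 .\tag{8}$$

Let $P_*\succ0$ be the stabilizing solution of $A^\top P+PA+Q=\beta^2PBB^\top P$. The game-optimal gain is $K_*=B^\top P_*$. Let $N_\gamma(K_a)$ be the least length of a chain from $K_a$ to $K_*$ with resilient certificates. All certificates in this section are resilient, and constants depend only on $(A,B,Q,\gamma)$.

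**Lemma 4 (Bounded progress).** Let $s>0$ lie outside the spectrum of $A$, and let $x=(sI-A)^{-1}Bv$. If $P$ certifies $K$ and $K'$, then

$$(1-\beta)\|B^\top Px\|\le\|Kx\|+\frac{\|v\|}{\beta},\qquad\|Kx\|+\frac{\|v\|}{\beta^2}\le\kappa\Big(\|K'x\|+\frac{\|v\|}{\beta^2}\Big).\tag{9}$$

*Proof.* Put $\ell=B^\top Px$. Since $x^\top PAx=s\,x^\top Px-\ell^\top v$, inequality (8) gives

$$\|Kx-\ell\|^2\le\beta^2\|\ell\|^2+2\|\ell\|\|v\|\le(\beta\|\ell\|+\|v\|/\beta)^2 .$$

Hence $(1-\beta)\|\ell\|-\|v\|/\beta\le\|Kx\|\le(1+\beta)\|\ell\|+\|v\|/\beta$. The same holds for $K'$. Eliminating $\|\ell\|$ proves (9). ∎

The upper bound uses $X=P^{-1}$. Define the matrix-concave map

$$\Sigma(X)=\beta^2BB^\top-AX-XA^\top-XQX .$$

Then $X^{-1}$ certifies $K$ exactly when $(KX-B^\top)^\top(KX-B^\top)\preceq\Sigma(X)$. Call $X\succ0$ *feasible* if $\Sigma(X)\succeq0$. In that case $X^{-1}$ certifies the critic-induced gain $K_X=B^\top X^{-1}$. Feasible matrices are uniformly bounded, because $Q\succ0$.

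The following family comes from the parametric Lyapunov equation [21].

**Lemma 5 (Scaled certificates).** Under Assumption 1, there are $\alpha_0\ge1$ and matrices $Z_\alpha\succ0$, $\alpha>0$, such that for $\alpha\ge\alpha_0$,

$$\Sigma(Z_\alpha)\succeq\frac{\beta^2}{4}BB^\top+\frac\alpha2Z_\alpha,\qquad\|Z_\alpha\|\le\frac C\alpha,\qquad\|B^\top Z_\alpha^{-1}B\|\le C\alpha .\tag{10}$$

Moreover, for every $\eta>0$ there is $\varrho_0\in(0,1)$ such that $Z_{\varrho\alpha}\preceq(1+\eta)Z_\alpha$ for all $\alpha>0$ and $\varrho\in[\varrho_0,1]$.

*Proof.* In Brunovsky coordinates, $A=A_0+BF$ with $A_0$ the nilpotent shift. Let $\Delta_\alpha$ be diagonal, with entry $\alpha^{j-\nu_i}$ at position $j$ of chain $i$. Then $\Delta_\alpha B=B$ and $A_0\Delta_\alpha=\alpha\Delta_\alpha A_0$.

By controllability, the equation $A_0Z_1+Z_1A_0^\top+Z_1=\frac12\beta^2BB^\top$ has a solution $Z_1\succ0$. Put $Z_\alpha=\alpha^{-1}\Delta_\alpha Z_1\Delta_\alpha$. The two norm bounds are immediate, and

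$$A_0Z_\alpha+Z_\alpha A_0^\top=\tfrac12\beta^2BB^\top-\alpha Z_\alpha .$$

Young's inequality gives

$$\Sigma(Z_\alpha)\succeq\tfrac14\beta^2BB^\top+\alpha Z_\alpha-Z_\alpha(Q+4\beta^{-2}F^\top F)Z_\alpha ,$$

which proves (10) for large $\alpha$. The last claim follows from $Z_{\varrho\alpha}=\alpha^{-1}\Delta_\alpha Z_\varrho\Delta_\alpha$ and continuity at $\varrho=1$. ∎

**Theorem 6 (Logarithmic price of resilience).** Under Assumption 1, every gain $K_a$ that has a resilient certificate satisfies

$$\frac{\log(1+\|K_a\|)}{2\operatorname{arcosh}\gamma}-C\ \le\ N_\gamma(K_a)\ \le\ C\log(2+\|K_a\|).\tag{11}$$

For $K_a=\sigma K_*$ with $\sigma\ge1$, the lower bound is attained up to an additive constant.

*Proof. Lower bound.* By controllability, $\mathbb R^n$ has a fixed basis of vectors of the form used in Lemma 4. Iterating (9) along a chain of length $k$ gives $1+\|K_a\|\le C\kappa^k$. The same basis shows that every certificate $P$ of $K_a$ satisfies

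$$\|B^\top P\|\le C(1+\|K_a\|).\tag{12}$$

*Attainment.* For $P=\tau P_*$ and $K=\sigma K_*$, the left side of (8) equals

$$(1-\tau)Q+\big[(\sigma-\tau)^2-\beta^2\tau(\tau-1)\big]K_*^\top K_* .$$

For $\tau\ge1$, this is negative semidefinite whenever $(1-\beta)(\tau-1)\le\sigma-1\le(1+\beta)(\tau-1)$. One region can therefore divide $\sigma-1$ by $\kappa$. The choice $\tau=\gamma^2$ covers the remaining interval $1\le\sigma\le2\gamma^2-1$.

*Upper bound.* Let $X$ and $Z$ be feasible, and put $X'=(1-t)X+tZ$ with $0<t\le1$. Concavity gives $\Sigma(X')\succeq t\Sigma(Z)$, while $K_XX'-B^\top=t(K_XZ-B^\top)$. Thus $X'^{-1}$ certifies both $K_X$ and $K_{X'}$ provided that

$$2t\big(ZK_X^\top K_XZ+BB^\top\big)\preceq\Sigma(Z).\tag{13}$$

For $Z=Z_\alpha$ with $\alpha\ge\alpha_0$, (10) shows that (13) follows from

$$t\le\mu:=\beta^2/8,\qquad4t\,\|K_XZ_\alpha K_X^\top\|\le\alpha .\tag{14}$$

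Start with $X=P^{-1}$, where $P$ certifies $K_a$. By (10) and (12), condition (14) holds with $t=\mu$ and $\alpha=C(1+\|K_a\|)\ge\alpha_0$, for a large enough $C$. After this step, $X\succeq\mu Z_\alpha$.

Whenever $X\succeq\mu Z_\alpha$,

$$K_XZ_\alpha K_X^\top\preceq\mu^{-1}B^\top X^{-1}B\preceq\mu^{-2}B^\top Z_\alpha^{-1}B\preceq C\alpha I .$$

So (14) holds with a fixed $t_0>0$. The step gives $X'\succeq\mu(1+\eta)Z_\alpha$ with $\eta=t_0(1-\mu)/\mu$. By Lemma 5, $X'\succeq\mu Z_{\varrho\alpha}$ for all $\varrho\in[\varrho_0,1]$. After at most $C\log(2+\|K_a\|)$ steps, therefore, $X\succeq\mu Z_{\alpha_0}$.

It remains to reach $K_*$. Put $A_c=A-\beta^2BK_*$, and let $\Pi\succ0$ solve $A_c^\top\Pi+\Pi A_c=-I$. For $K=K_*$ and $P=P_*+\varepsilon\Pi$, the left side of (8) is $-\varepsilon I+O(\varepsilon^2)$. Fix a small $\varepsilon>0$ and put $Z_*=(P_*+\varepsilon\Pi)^{-1}$. Then $Z_*^{-1}$ certifies $K_*$, and $\Sigma(Z_*)\succ0$.

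Now step repeatedly toward $Z_*$. The iterates are uniformly bounded above and below, so (13) holds with a fixed $t>0$, and they converge to $Z_*$ at a uniform geometric rate. After a bounded number of steps, $K_XZ_*-B^\top$ is so small that $Z_*^{-1}$ certifies $K_X$. This completes the chain. ∎

**Remark 3 (Consequence for learning time).** The outer loop of game policy iteration [5] is a resilient chain, and Lemma 4 limits the progress of every such scheme. If each new certificate occupies at least one reinforcement window, then (11) excludes a learning time independent of the initial gain. The lower bound uses only $P\succeq0$ and $Q\succeq0$. By second-order expansion at the origin with $d=0$, it also applies to (2) under Assumption 1, for positive definite $C^2$ storage functions and a control penalty $\|u\|^2+o(\|u\|^2)$.

## VII. Two-Link Manipulator

The manipulator of [1] has $n=4$, $m=2$, and $\nu_1=\nu_2=2$. With the basis of Section V-A, four convex regions join any two locally exponentially stabilizing critics. Without the torque limit, computed-torque feedback converts the plant into two double integrators. Theorem 5 then gives four global certificates for end policies satisfying its Hessian hypothesis, and some such pairs need all four.

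The weights $R=0.06I$, $T=0.8I$, and $\gamma_a=2$ used in [1] correspond to $\gamma^2=160/3$, so $\kappa\approx211$. For the linearized arm with a quadratic state cost, each further factor of about $211$ in the warm start $\sigma K_*$ asymptotically costs one more resilient region.

## VIII. Conclusion

For controllable linear models, the number of stability certificates needed between a stabilizing warm start and the optimal gain is at most $n$, and its worst case over all pairs of gains is of order $n/m$. An exact formula holds for one input. The uniform bound extends locally to saturated nonlinear plants and, under convexity, globally to unconstrained strict-feedback plants. Preserving a fixed attack-attenuation level replaces the uniform bound by a logarithmic one. Three questions remain open: the exact worst case for the remaining multi-input models, the count under saturation on a prescribed operating region, and the construction of short chains from noisy data.
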